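# Linear Time Random Projections from One Chernoff Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Liberty, Ailon and Singer. Fix $\delta,\delta'>0$, let $k=O(\log(n)/\varepsilon^2)$ be the Johnson–Lindenstrauss dimension, and let $d\ge k^{2+\delta'}$. The theorem provides a random $k\times d$ matrix that can be applied in $O(d)$ operations. For each fixed $x$ with $\|x\|_\infty\le\|x\|_2k^{-1/2}d^{-\delta}$, the matrix preserves the length of $x$ up to distortion $\varepsilon$, with probability at least $1-1/n$. The original proof uses Talagrand's inequality, Riesz–Thorin interpolation and the Ailon–Liberty transform. Ours builds a different matrix and applies one scalar Chernoff bound three times. A separate short argument recovers the guarantees for Lean Walsh matrices themselves.

## 1 Introduction

A random projection is a random linear map $\Phi:\mathbb R^d\to\mathbb R^k$ that preserves the length of a given vector within a factor $1\pm\varepsilon$, except with probability $1/n$. Johnson and Lindenstrauss [2] showed that $k=O(\log(n)/\varepsilon^2)$ is enough. A dense matrix takes order $dk$ operations to apply. Ailon and Chazelle [3] lowered the cost to $O(d\log d+k^3)$, and Ailon and Liberty [4] lowered it to $O(d\log k)$ when $d\ge k^{2+\delta'}$. In the same range, Liberty, Ailon and Singer [1] reached $O(d)$ for vectors with $\|x\|_\infty\le\|x\|_2k^{-1/2}d^{-\delta}$.

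Their proof has two stages. First, a tensor power called a Lean Walsh matrix reduces the dimension to $d^\alpha$, with $\alpha$ slightly below 1. Then the transform of [4] reduces it to $k$. Most of the difficulty lies in this second stage. Its analysis needs an $\ell_2\to\ell_4$ estimate for dual BCH codes, the Hausdorff–Young inequality, and Talagrand's inequality in two different norms.

The other second stages known to us do not remove this difficulty. Those of [6, 7] rest on restricted isometry bounds for subsampled orthogonal matrices and on the Krahmer–Ward theorem. For constant $\varepsilon$, the results of [3], [8] and [9, Theorem 1.5] reach only $k$ up to about $d^{1/3}$ in near-linear time. The Hadamard construction of [10] has extra logarithmic factors in its target dimension.

In this note both stages come from one estimate on signed block sums, which we call *folds* (Section 2). The main observation is in Section 3. Write a vector as a square array and apply an independent randomized Walsh transform to each row. Every column of the result is then a rescaled fold of the rows. So the estimate that shows folds preserve length also produces the balance that folds require. Section 4 assembles the projection, which completes the proof. Section 5, which that proof does not use, treats Lean Walsh matrices.

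| | First stage | Reduction to dimension $k$ | Tools in the complete proof |
|---|---|---|---|
| Liberty, Ailon, Singer [1] | Lean Walsh | Transform of [4] | Talagrand, Riesz–Thorin, Hausdorff–Young, dual BCH codes |
| Shortest earlier route known to us (cf. [5]) | Fold | Transform of [4] | Talagrand, Hausdorff–Young, dual BCH codes |
| This note | Fold | Row–column rounds, then a fold | One scalar Chernoff bound, proved below |

Table 1: Routes to the theorem, including the tools inside cited results.

Several ingredients are known. A fold is a CountSketch [12] with fixed buckets. As we recall, Liberty's thesis [5] already uses it as a first stage, under the name "identity copies". Lemma 2.1 is a standard Bernstein-type bound, proved by Gaussian moment comparison as in Achlioptas [11]. Dasgupta, Kumar and Sarlós [13] analyze hashing through bucket masses. Iterating randomized Walsh transforms to shrink a norm is an idea of [4], and alternating between rows and columns resembles Håstad's shuffle [14]. Our contribution is the halving argument of Section 3, which we have not seen elsewhere, and the proof that results from it.

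## 2 Norm concentration for folds

Logarithms are natural, and random signs are independent and uniform in $\{\pm1\}$. The *mass* of a vector $x$ on a set $B$ of coordinates is $\sum_{i\in B}x(i)^2$.

**Definition 2.1.** Partition the coordinates into blocks $B_1,\dots,B_m$, some possibly empty. The *fold* along this partition is the random linear map $F$ given by

$$(Fx)(j)=\sum_{i\in B_j}s(i)\,x(i),\qquad j=1,\dots,m,$$

where the $s(i)$ are random signs.

**Lemma 2.1.** *If a unit vector $x$ has mass at most $w$ on every block, then for all $t>0$,*

$$\Pr\Big[\,\big|\|Fx\|_2^2-1\big|\ge t\,\Big]\le2\exp\Big(-\frac{\min(t,t^2)}{12w}\Big).$$

*Proof.* The variables $Z_j=(Fx)(j)$ are independent, and $w_j=\mathbb EZ_j^2$ is the mass on $B_j$. In the expansion of $\mathbb EZ_j^{2r}$, only monomials with all exponents even survive. Replacing the signs by standard Gaussians can only increase these terms, so $\mathbb EZ_j^{2r}\le(2r-1)!!\,w_j^r$. Hence, for $|\lambda|w\le1/4$,

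$$\mathbb Ee^{\lambda Z_j^2}\le1+\lambda w_j+\sum_{r\ge2}\frac{(2r-1)!!}{r!}\,(|\lambda|w_j)^r\le1+\lambda w_j+3\lambda^2w_j^2 .$$

The last step holds because the series starts with $\frac32\lambda^2w_j^2$ and each term is at most half the previous one. Multiplying over $j$, and using $1+u\le e^u$, $\sum w_j=1$ and $\sum w_j^2\le w$, we get

$$\mathbb Ee^{\lambda(\|Fx\|_2^2-1)}\le e^{3\lambda^2w}.$$

Markov's inequality with $\lambda=\pm\min(t,1)/(6w)$ gives the two tails. ∎

A fold into $\mathbb R^k$ is therefore a random projection for any unit vector with mass $O(1/k)$ on each block. We next construct an isometry that brings any given vector into this form with high probability.

## 3 Row–column Walsh transforms

Let $a=2^\ell\ge1024$, and view vectors in $\mathbb R^{a^2}$ as $a\times a$ arrays. Let $H$ be the normalized $a\times a$ Walsh–Hadamard matrix. It is orthogonal, has entries $\pm a^{-1/2}$, and can be applied in $O(a\log a)$ operations.

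**Definition 3.1.** A *round* multiplies every entry of an array $X$ by a fresh random sign, applies $H$ to each row, and transposes. Its output is

$$X'(j,i)=\sum_{h=1}^aH(j,h)\,s(i,h)\,X(i,h).\tag{1}$$

The *row–column Walsh transform* $\Psi$ is the composition of $\ell-1$ independent rounds.

Each round is an isometry and costs $O(a^2\log a)$ operations. Thus $\Psi$ is an isometry and costs $O(a^2\log^2a)$.

**Lemma 3.1 (Halving).** *Let $X$ be a unit vector whose rows all have mass at most $w$, where $w\ge4/a$. After one round, all rows have mass at most $w/2$, except with probability at most $2ae^{-a/48}$.*

*Proof.* Fix $j$. As $(i,h)$ varies, the numbers $\sqrt a\,H(j,h)s(i,h)$ are independent random signs. By (1), row $j$ of $X'$ is therefore distributed as $a^{-1/2}FX$, where $F$ is the fold whose blocks are the rows of $X$. Put $t=aw/4\ge1$. By Lemma 2.1, the probability that this row has mass above $w/2$ is

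$$\Pr\big[\|FX\|_2^2>2t\big]\le\Pr\big[\|FX\|_2^2-1\ge t\big]\le2e^{-t/(12w)}=2e^{-a/48}.$$

Take a union bound over the $a$ values of $j$. ∎

**Lemma 3.2.** *For every unit vector $X$, all rows of $\Psi X$ have mass at most $2/a$, except with probability at most $e^{-a/96}$.*

*Proof.* Apply Lemma 3.1 with $w=1,\frac12,\dots,\frac4a$ in turn, each time conditioning on the earlier rounds. The total failure probability is at most $2a\ell e^{-a/48}$, so it suffices to check that $2a\ell\le e^{a/96}$. For $a=1024$ this holds because $20480<e^{10}$. Doubling $a$ less than triples the left side and squares the right side. ∎

## 4 A linear time projection

We fold, balance the rows, and fold again. A real parameter $b\ge1$ controls how much the first fold compresses.

**Definition 4.1.** Suppose $d\ge bk^2$. Let $a$ be the least power of two with $a\ge\max(1024,\,3\sqrt{d/b})$. In particular $a\ge3k$. Set

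$$\Phi=F_2\,\Psi\,F_1,$$

where the three factors are independent and:

- $F_1:\mathbb R^d\to\mathbb R^{a^2}$ is a fold with at most $\lceil d/a^2\rceil\le2b$ coordinates in each block;
- $F_2:\mathbb R^{a^2}\to\mathbb R^k$ is a fold in which each block is a union of at most $\lceil a/k\rceil\le4a/(3k)$ rows.

**Lemma 4.1.** *The matrix $\Phi$ can be applied in $O(d+(d/b)\log^2d)$ operations. For $0<\varepsilon\le1$ and every unit vector $x$ with $\|x\|_\infty^2\le1/(bk)$,*

$$\Pr\Big[\,\big|\|\Phi x\|_2-1\big|>\varepsilon\,\Big]\le5e^{-\varepsilon^2k/32}.$$

*Proof.* The cost is $O(d+a^2\log^2a)$, and $a^2=O(d/b)$. For the probability bound we take the factors in turn, each time conditioning on the success of the earlier ones.

1. The vector $x$ has mass at most $2/k$ on each block of $F_1$. By Lemma 2.1, $y=F_1x$ satisfies $|\|y\|_2^2-1|<\varepsilon$, except with probability at most $2e^{-\varepsilon^2k/24}$. In that case $y\ne0$.
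2. By Lemma 3.2, all rows of the unit vector $z=\Psi y/\|y\|_2$ have mass at most $2/a$, except with probability at most $e^{-a/96}\le e^{-k/32}$.
3. Now $z$ has mass at most $8/(3k)$ on each block of $F_2$. By Lemma 2.1, $|\|F_2z\|_2^2-1|<\varepsilon$, except with probability at most $2e^{-\varepsilon^2k/32}$.

The failure probabilities sum to at most $5e^{-\varepsilon^2k/32}$. When all three steps succeed, $\|\Phi x\|_2^2=\|y\|_2^2\,\|F_2z\|_2^2$ lies between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$. ∎

### 4.1 Choosing $b$

**Theorem 4.1 (Liberty, Ailon, Singer).** *Fix $\delta,\delta'>0$. Let $0<\varepsilon\le1$, $n\ge1$, $k\ge32\log(5n)/\varepsilon^2$ and $d\ge k^{2+\delta'}$. There is an explicit random $k\times d$ matrix $\Phi$ that can be applied in $O(d)$ operations, with a constant depending only on $\delta$ and $\delta'$, and has the following property. For every $x\in\mathbb R^d$ with $\|x\|_\infty\le\|x\|_2k^{-1/2}d^{-\delta}$,*

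$$\Pr\Big[(1-\varepsilon)\|x\|_2\le\|\Phi x\|_2\le(1+\varepsilon)\|x\|_2\Big]\ge1-1/n.$$

*Proof.* We may assume $\|x\|_2=1$. Take $b=d^\gamma$ with $\gamma=\min\big(2\delta,\ \delta'/(2+\delta')\big)$. Then $d/b\ge d^{2/(2+\delta')}\ge k^2$ and $\|x\|_\infty^2\le1/(bk)$. Also $(d/b)\log^2d=O(d)$. Apply Lemma 4.1. ∎

The value $k=33\log(n)/\varepsilon^2$ used in [1] is covered once $\log n$ exceeds an absolute constant, which [1] also assumes.

Lemma 4.1 gives a little more. For $d\ge3$, the choice $b=\log^2d$ yields linear time whenever $d\ge k^2\log^2d$ and $\|x\|_\infty\le\|x\|_2k^{-1/2}/\log d$.

## 5 Lean Walsh matrices

The paper [1] also proves guarantees for its own first stage. For completeness, we derive them without Talagrand's inequality or interpolation. Write $D_x$ for the diagonal matrix with diagonal $x$, and $\|\cdot\|$ for the spectral norm. The next lemma is a case of the Hanson–Wright inequality [15], proved by a standard Gaussian comparison.

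**Lemma 5.1.** *Let $A$ be a complex matrix with unit columns, $x$ a real unit vector, $s$ a vector of random signs, and $\sigma=\|AD_x\|$. For $0<\varepsilon\le1$,*

$$\Pr\Big[\,\big|\|AD_sx\|_2^2-1\big|\ge\varepsilon\,\Big]\le2e^{-\varepsilon^2/(20\sigma^2)}.$$

*Moreover, $\sigma\le\|A\|^{1-1/p}\|x\|_{2p}$ for $1<p\le\infty$.*

*Proof.* The real symmetric matrix $G=\operatorname{Re}(D_xA^*AD_x)$ has trace 1. Both $G$ and its diagonal part lie between $0$ and $\sigma^2I$. So the eigenvalues $\mu_i$ of its off-diagonal part $Q$ satisfy

$$\sum\mu_i=0,\qquad|\mu_i|\le\sigma^2,\qquad\sum\mu_i^2\le\operatorname{tr}G^2\le\sigma^2.$$

We have $\|AD_sx\|_2^2-1=s^TQs$. Realize $s$ as the signs of a standard Gaussian vector $g$. Since $Q$ has zero diagonal, $\mathbb E[g^TQg\mid s]=\frac2\pi s^TQs$. For $|\lambda|\sigma^2\le\frac12$, Jensen's inequality gives

$$\mathbb Ee^{\lambda s^TQs/\pi}\le\mathbb Ee^{\lambda g^TQg/2}=\prod_i(1-\lambda\mu_i)^{-1/2}\le e^{\lambda^2\sigma^2/2}.$$

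The last step uses $-\log(1-u)\le u+u^2$ for $|u|\le\frac12$. Apply Markov's inequality with $\lambda=\pm\varepsilon/(\pi\sigma^2)$, and note that $2\pi^2<20$.

For the second claim, let $u$ be a unit vector, $v=A^*u$ and $1/p+1/q=1$. The columns of $A$ are unit vectors, so $|v(i)|\le1$, and hence $\sum|v(i)|^{2q}\le\|v\|_2^2\le\|A\|^2$. Hölder's inequality gives $\|D_xv\|_2\le\|x\|_{2p}\|A\|^{1/q}$. Maximize over $u$. ∎

A Lean Walsh matrix $A$ is a tensor power of a fixed $r\times c$ seed, where $r<c$. The seed has orthogonal rows and entries of modulus $r^{-1/2}$. Thus $d$ is a power of $c$, and $A$ has $d^\alpha$ rows, where $\alpha=\log r/\log c$. It has unit columns and $\|A\|=d^{(1-\alpha)/2}$. Applying the seed to one tensor index at a time costs $O\big(rd\sum_j(r/c)^j\big)=O(d)$.

By Lemma 5.1, $AD_s$ fails with probability at most $2e^{-\varepsilon^2k/20}$ on each unit vector satisfying

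$$\|x\|_{2p}\le k^{-1/2}d^{-\frac{1-\alpha}2(1-\frac1p)}.$$

This is the guarantee of [1, Lemma 4.1]. Following [1], take as the seed $c-1$ rescaled rows of the $c\times c$ Fourier matrix, with $c$ so large that $1-\alpha\le2\delta$. The case $p=\infty$ then gives [1, Lemma 4.2].

When $d$ is a power of $c$, as [1] assumes, this $AD_s$ can replace $F_1$ in Theorem 4.1. Take $\gamma=\min\big(1-\alpha,\ \delta'/(2+\delta')\big)$. Then $a^2\ge2d^\alpha$, so the real and imaginary parts of $AD_sx$ fit in the array after padding with zeros. Lemma 5.1 supplies step 1 of Lemma 4.1, and steps 2 and 3 are unchanged.

## 6 Conclusion

The theorem of Liberty, Ailon and Singer follows from three uses of Lemma 2.1: to shorten the vector, to balance its rows, and to reach dimension $k$. The hypothesis on $\|x\|_\infty$ enters only in the first. The question raised in [1], whether linear time is possible without such a hypothesis, is not settled here.
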